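# How many error profiles must be tried? False discovery control in graphical models with unequal measurement error

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Gaussian graphical model is observed with additive error, false discoveries can be controlled by reporting only the edges that no admissible amount of error explains away. If all $p$ variables share one error proportion, this requires a one-dimensional search. Otherwise the search is over a $p$-dimensional box, and we ask how much of that box has to be visited. We show that the one-dimensional search remains valid exactly for block graphs. In general, any difference between two proportions can push its false discovery rate close to one. However, if nonadjacent nodes can be separated by at most $k$ others, then $O(2^k\log p)$ random corners of the box suffice. The resulting procedure controls the false discovery rate, has a finite-sample version, and reports every edge found by the exhaustive search, even though that search is NP-hard. Under the randomized exponential time hypothesis, exponential dependence on $k$ is unavoidable. We also characterize the convex error models that are valid for these graphs. For $k\ge2$, the smallest have $\Theta(k\log(ep/k))$ parameters.

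## 1 INTRODUCTION

Gaussian graphical models describe which variables remain dependent after all others are accounted for. They are often fitted to noisy data, such as gene expression measurements. Conditioning on a noisy copy of a variable removes only part of the dependence that passes through it, so ignoring the noise produces spurious edges.

Mingelgrin and Wang (2026) give a remedy that needs only an upper bound on the noise. They test each pair of variables at every admissible noise level and keep the least significant result. This controls the false discovery rate (FDR) when error accounts for the same proportion of each variable's variance. In their simulations, the FDR also stays controlled when the proportions differ. They note that searching over all vectors of proportions would be theoretically straightforward, and they leave its computation to future work.

We call a vector of error proportions a *profile*, and we ask which profiles need to be searched at all. A search does not have to find the true profile. It only has to find, for each spurious edge, some profile that removes that edge. The answer turns out to depend on the number $k$ of nodes needed to separate nonadjacent pairs, which is at most the maximum degree.

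Our first results concern error models with few parameters. The equal-proportion model tolerates arbitrary unequal errors if and only if $k\le1$. For $k=2$, a convex error model needs exactly $1+\lceil\log_2p\rceil$ parameters, and we find the order for every larger $k$.

Our main result is that spurious edges are easy to expose by chance. Correct a random half of the variables by the largest admissible amount, and leave the others alone. With probability at least $2^{-k}$, the partial correlation of a spurious edge vanishes or changes sign. This holds for every precision matrix and every true profile, with no genericity or faithfulness condition. Repeating the experiment gives FDR control with at least the power of the exhaustive search. For 100 variables of degree at most four, 247 of the $2^{100}$ corners suffice, at a cost of $0.001$ in the FDR bound.

## 2 PRELIMINARIES

Let $X\sim\mathcal N(0,\Sigma)$ take values in $\mathbb R^p$, and let $\Omega=\Sigma^{-1}$. Its conditional independence graph $G=(V,E)$ has $uv\in E$ exactly when $\Omega_{uv}\ne0$. The FDR of an estimate $\hat E$ is $\mathbb E[|\hat E\setminus E|/\max\{|\hat E|,1\}]$. Put $m=\binom p2$ and $c(m)=\sum_{i\le m}1/i$. The procedure of Benjamini and Yekutieli (2001), abbreviated BY, rejects the $R$ smallest of $m$ p-values, where $R$ is the largest $r$ for which the $r$th smallest is at most $r\alpha/(m\,c(m))$.

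For a non-edge $uv$, let $\kappa_{uv}$ be the smallest size of a set $C\subseteq V\setminus\{u,v\}$ that meets every path from $u$ to $v$. Let $\kappa(G)$ be the maximum over non-edges, or zero if there are none. Note that $\kappa_{uv}\le\min\{\deg u,\deg v\}$. By Menger's theorem, $\kappa(G)\le1$ exactly when $G$ is a *block graph*, meaning that every biconnected component is complete. Forests are examples.

For intuition, take the path $X_1-X_2-X_3$. Noise in the second variable creates a spurious edge between the other two. That edge disappears once the second variance is corrected by the right amount, however wrong the other corrections are. A sweep through equal proportions passes the right amount at some point. In a four-cycle, a separator has two nodes, and the sweep may never be right for both at once.

Bounds for regression with errors in all variables are classical (Klepper and Leamer, 1984). For graphical models with unknown unequal errors, Katiyar et al. (2019) recover trees up to an equivalence class. Zahin et al. (2022) extend this to general graphs, but do not recover the edges inside biconnected components. Sajadi (2026) avoids a search by testing against an envelope derived from a matrix upper bound on the error covariance. We instead aim to match the exact search over independent errors. Leonelli (2026, Proposition 3 and Theorem 8) shows that the relevant minors are affine in each variance, and determines which conditional independences survive a change of variances. These two facts are our starting point, and Lemma 2 rederives them in the form we need.

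Corner arguments are standard in interval linear algebra (Horáček et al., 2016). Related robustness problems for general matrices are known to be NP-hard and hard to approximate (Poljak and Rohn, 1993; Fu, 1997). Our use of random halves resembles the random separation method of Cai et al. (2006). To our knowledge, earlier work has not determined which searches control the FDR, or matched the power of the full search in polynomial time on graphs of bounded degree.

## 3 PROPOSED METHODOLOGY

We first state the model and reduce FDR control to a question about zeros of partial correlations. We then treat convex error models, the random corner procedure, and sensitivity analysis. Proofs are in the appendices.

### 3.1 ASSUMED MODEL

**Assumption 1.** *We observe $n$ independent copies of $W=X+U$, where $U\sim\mathcal N(0,D)$ is independent of $X$ and $D$ is diagonal.*

Write $\Theta=\Sigma+D$. The true profile $\delta$ has coordinates $\delta_j=D_{jj}/\Theta_{jj}$. Fix $\delta_{\max}\in(0,1)$ and let $\mathcal B=[0,\delta_{\max}]^p$. For a trial profile $d\in\mathcal B$, define

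$$S_d=\Theta-\operatorname{diag}(d_j\Theta_{jj}),\qquad \rho_{uv}(d)=\frac{-(S_d^{-1})_{uv}}{\sqrt{(S_d^{-1})_{uu}(S_d^{-1})_{vv}}}.$$

**Assumption 2.** *The true profile lies in $\mathcal B$, and $S_d$ is positive definite at $d=\delta_{\max}\mathbf 1$, hence on all of $\mathcal B$.*

The definiteness condition is the population version of the restriction that Mingelgrin and Wang place on $\delta_{\max}$. We call a pair $(\Omega,\delta)$ satisfying both assumptions a *model*.

Hats denote quantities computed from $\hat\Theta=n^{-1}\sum_iW_iW_i^\top$. Let $\hat A$ be the symmetric part of $\hat S_d^{-1}e_ue_v^\top\hat S_d^{-1}$, with its $j$th diagonal entry multiplied by $1-d_j$. Set

$$Z_{uv}(d)=\frac{-\sqrt{n-p+1}\,(\hat S_d^{-1})_{uv}}{\{2\operatorname{tr}(\hat A\hat\Theta\hat A\hat\Theta)\}^{1/2}}.$$

For a nonempty compact set $\Gamma\subseteq\mathcal B$, the *$\Gamma$-search* applies BY to the p-values

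$$2\Big[1-\Phi\Big(\min_{d\in\Gamma}|Z_{uv}(d)|\Big)\Big].$$

The *diagonal* $\{\eta\mathbf 1:0\le\eta\le\delta_{\max}\}$ gives the test of Mingelgrin and Wang, and $\Gamma=\mathcal B$ gives the *exhaustive search*. By convention, every procedure returns no edges if $\hat S_{\delta_{\max}\mathbf 1}$ is not positive definite. The probability of this event tends to zero.

We call $\Gamma$ *valid for $G$* if $\limsup_n\mathrm{FDR}\le\alpha$ for every level $\alpha\in(0,1)$ and every model with graph $G$. The true profile need not belong to $\Gamma$.

**Lemma 1.** *Fix a model, and let $F$ be the set of non-edges $uv$ for which $\rho_{uv}$ has no zero in $\Gamma$. If $F$ is empty, the $\Gamma$-search has $\limsup_n\mathrm{FDR}\le\alpha$. Otherwise, at every level, $\liminf_n\mathrm{FDR}\ge|F|/(|F|+|E|)$.*

We locate zeros using the path expansion of Jones and West (2005). For $A\subseteq V$, let $h_A(d)=\det S_{d'}/\det\Sigma$, where $d'$ equals $d$ on $A$ and $\delta$ elsewhere. Assumption 2 gives $h_A>0$ on $\mathcal B$. For a path $P$, let $P^\circ$ be its set of interior nodes and $\Omega_P$ the product of the entries of $\Omega$ along its edges.

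**Lemma 2.** *For $u\ne v$, the function $f_{uv}(d)=h_V(d)(S_d^{-1})_{uv}$ satisfies*

$$f_{uv}(d)=\sum_{P}\Omega_P\,h_{V\setminus P}(d)\prod_{j\in P^\circ}(d_j-\delta_j)\Theta_{jj},\tag{1}$$

*where the sum is over simple paths from $u$ to $v$ in $G$. In particular, $f_{uv}$ has the sign of $-\rho_{uv}$ and is affine in each coordinate of $d$. It vanishes whenever $d$ agrees with $\delta$ on a set that separates $u$ from $v$.*

### 3.2 ERROR MODELS WITH FEW PARAMETERS

We begin by determining when the equal-proportion assumption can be violated safely.

**Theorem 1.**

*(a) The diagonal is valid for $G$ if and only if $G$ is a block graph.*

*(b) For every even $p\ge4$, there is an $\Omega$ with the following property. For every $\delta\in\mathcal B$ with $\delta_1\ne\delta_2$, the pair $(\Omega,\delta)$ is a model, and at every level the diagonal search has*

$$\liminf_{n\to\infty}\mathrm{FDR}\ge\frac{p-2}{p+6}.$$

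Part (a) extends the guarantee of Mingelgrin and Wang to unequal errors on all forests. Part (b) shows that no general extension is possible. With ten variables and independent uniform proportions, as in their experiment, the limiting FDR can be at least $1/2$ for almost every draw. This concerns a particular precision matrix and large $n$, so it does not conflict with their averages over random models.

One repair is to give the error model more parameters, for example one per sensor type. The next theorem says which convex models work.

**Theorem 2.** *Let $1\le k\le p-2$, and let $\Gamma\subseteq\mathcal B$ be nonempty, compact and convex.*

*(a) The set $\Gamma$ is valid for all $G$ with $\kappa(G)\le k$ if and only if its projection onto every set of $k$ coordinates is $[0,\delta_{\max}]^k$. If this fails, some such model has $\liminf_n\mathrm{FDR}\ge q/(q+kp)$, where $q=\lfloor(p-k)^2/4\rfloor$.*

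*(b) The smallest dimension of a set with this property is $1$ for $k=1$ and $1+\lceil\log_2p\rceil$ for $k=2$. For all $k\ge2$, it lies between two absolute positive constants times $k\log(ep/k)$.*

Part (b) rests on results about antipodal sets (Danzer and Grünbaum, 1962) and neighborly polytopes (Linial and Novik, 2006). It does not give an efficient procedure, because minimizing over $\Gamma$ remains a nonconvex problem. We now remove the minimization.

### 3.3 GRAPH ESTIMATION FROM RANDOM CORNERS

A *corner* is a profile in $\{0,\delta_{\max}\}^p$. We say that $d$ *exposes* $uv$ if $\rho_{uv}(0)\rho_{uv}(d)\le0$. In that case, some profile on the segment from $0$ to $d$ removes the edge.

**Theorem 3.** *In every model, each non-edge $uv$ is exposed by at least a fraction $2^{-\kappa_{uv}}$ of the corners.*

*Conversely, let $1\le k\le p-2$. The fraction $2^{-k}$ is attained in a model with $\kappa(G)=k$. Moreover, for every probability distribution on $\mathcal B$, some model with $\kappa(G)=k$ has a non-edge that is exposed with probability at most $1/(2^k-1)$.*

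The bound does not depend on $p$, and using it requires no knowledge of the separators. Trying every candidate separator would involve $\binom pk$ sets. In Algorithm 1, a single short list of corners serves all pairs.

> **Algorithm 1: Random Corners**
>
> **Input:** $\hat\Theta$, level $\alpha$, bound $\delta_{\max}$, separator size $k$, tolerance $\gamma\in(0,1)$
>
> **Output:** Estimated edge set $\hat E$
>
> 1. Set $N=\lceil2^k\log(m/\gamma)\rceil$ and $d^{(0)}=0$. Draw corners $d^{(1)},\dots,d^{(N)}$ uniformly, independently of each other and of the data.
> 2. For each pair $uv$, compute $Z_{uv}(d^{(i)})$ for $0\le i\le N$. If all have the same sign, let $Z^\star_{uv}$ be the smallest absolute value. Otherwise let $Z^\star_{uv}=0$.
> 3. Apply BY at level $\alpha$ to the p-values $2[1-\Phi(Z^\star_{uv})]$, and return the rejected pairs.

**Theorem 4.** *Algorithm 1 uses $O(Np^4)$ arithmetic operations and has the following properties.*

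*(a) In every model,*

$$\limsup_{n\to\infty}\mathrm{FDR}\le\alpha+\sum_{uv\notin E}(1-2^{-\kappa_{uv}})^N.\tag{2}$$

*The right side is at most $\alpha+\gamma$ when $\kappa(G)\le k$.*

*(b) For every data set and every choice of corners, $\hat E$ contains the output of the exhaustive search at level $\alpha$.*

*(c) There is a fixed list of $O(2^kp^3)$ corners with which $\limsup_n\mathrm{FDR}\le\alpha$ in every model with $\kappa(G)\le k$.*

The same corners give a finite-sample guarantee. Let $\hat\lambda$ be the smallest eigenvalue of the sample correlation matrix. Define

$$\tau=4\,\frac{\hat\lambda+\delta_{\max}}{\hat\lambda-\delta_{\max}}\cdot\frac{\sqrt p+\sqrt{2\log(2/\alpha)}}{\sqrt n},$$

with $\tau=\infty$ if $\hat\lambda\le\delta_{\max}$.

**Theorem 5.** *Consider a model with $\kappa(G)\le k$. Report $uv$ if the values $\hat\rho_{uv}(d^{(i)})$, $0\le i\le N$, are all greater than $\tau$ or all less than $-\tau$. For every $n$, with probability at least $1-\alpha-\gamma$, no non-edge is reported and every pair with $\min_{d\in\mathcal B}|\rho_{uv}(d)|>2\tau$ is reported.*

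### 3.4 SENSITIVITY ANALYSIS

With unequal errors, the least noise that explains away a pair is

$$\eta^\star_{uv}=\min\{\|d\|_\infty:d\in\mathcal B,\ \rho_{uv}(d)=0\},$$

where the minimum of the empty set is $\infty$. This quantity is useful because a value above the true noise level proves that the edge is real. Section 4 shows that it is NP-hard to approximate, but a simpler quantity supports the same conclusion. Let $\eta_{uv}$ be the same minimum taken over the $N$ segments from $0$ to $d^{(i)}$. Each segment is the one-parameter sweep of Mingelgrin and Wang, applied to a random half of the variables.

**Corollary 1.** *Every pair has $\eta_{uv}\ge\eta^\star_{uv}$. If $\kappa(G)\le k$, then with probability at least $1-\gamma$ over the corners, every pair with $\eta_{uv}>\|\delta\|_\infty$ is an edge of $G$.*

## 4 COMPUTATIONAL LIMITS

Theorem 3 limits procedures that sample profiles from a fixed distribution. We now consider arbitrary procedures, and we give them the exact matrix $\Theta$ with rational entries. The randomized exponential time hypothesis states that 3-SAT on $r$ variables has no bounded-error algorithm running in time $2^{o(r)}$.

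**Theorem 6.** *Fix a rational $\delta_{\max}\in(0,1)$, and consider inputs with $S_{\delta_{\max}\mathbf 1}$ positive definite.*

*(a) It is NP-hard to distinguish $\eta^\star_{uv}\le2^{-p}\delta_{\max}$ from $\eta^\star_{uv}=\infty$.*

*(b) Assume the randomized exponential time hypothesis. No randomized procedure, given $(\Theta,k)$ and running in time $2^{o(k)}$ times a polynomial in the input length, has both of the following properties in all models with $\kappa(G)\le k$:*

- *its FDR is at most $1/5$;*
- *with probability at least $2/3$, it reports every pair with $\min_{d\in\mathcal B}|\rho_{uv}(d)|\ge p^{-25}$.*

Random corners achieve both properties in time $2^k$ times a polynomial. The exponent 25 is not optimized. It shows that the obstruction occurs at signal strengths detectable from polynomially many samples.

Theorem 6(a) is consistent with Theorem 4(b), because Algorithm 1 does not solve the exhaustive problem. It may report a pair that only very few corners expose. By Theorem 3, any explanation of that pair as a non-edge needs a large separator, which $\kappa(G)\le k$ excludes.

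## 5 DISCUSSION

For graphs with small separators, the equal-proportion assumption can be dropped at polynomial cost. This includes every graph of maximum degree $O(\log p)$. The scientist supplies a bound on separator size in its place. If that bound is too small, (2) quantifies the consequence.

Several questions remain. The fixed list in Theorem 4(c) is not explicit. The factor $2^k$ is essentially optimal for sampling profiles, but for general algorithms we only exclude subexponential dependence on $k$. Our finite-sample threshold is useful only when $n$ is well above $p$, and we have not studied the procedures numerically. Finally, the proof of Theorem 3 uses the fact that a cofactor is affine in each variance. A cofactor can be quadratic in a covariance, so dependent errors would need another argument.

## References

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29(4):1165–1188.

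Cai, L., Chan, S. M., and Chan, S. O. (2006). Random separation: A new method for solving fixed-cardinality optimization problems. In *Parameterized and Exact Computation*, pages 239–250.

Danzer, L. and Grünbaum, B. (1962). Über zwei Probleme bezüglich konvexer Körper von P. Erdös und von V. L. Klee. *Mathematische Zeitschrift*, 79:95–99.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366.

Fu, M. (1997). The real structured singular value is hardly approximable. *IEEE Transactions on Automatic Control*, 42(9):1286–1288.

Gabow, H. N., Maheshwari, S. N., and Osterweil, L. J. (1976). On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, 2(3):227–231.

Horáček, J., Hladík, M., and Černý, M. (2016). Interval linear algebra and computational complexity. arXiv:1602.00349.

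Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530.

Jones, B. and West, M. (2005). Covariance decomposition in undirected Gaussian graphical models. *Biometrika*, 92(4):779–786.

Katiyar, A., Hoffmann, J., and Caramanis, C. (2019). Robust estimation of tree structured Gaussian graphical models. In *International Conference on Machine Learning*, pages 3292–3300.

Klepper, S. and Leamer, E. E. (1984). Consistent sets of estimates for regressions with errors in all variables. *Econometrica*, 52(1):163–184.

Leonelli, M. (2026). Schur multipliers, vanishing minors and Gaussian conditional independence. arXiv:2611.20982.

Linial, N. and Novik, I. (2006). How neighborly can a centrally symmetric polytope be? *Discrete & Computational Geometry*, 36:273–281.

Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.

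Mingelgrin, S. and Wang, Y. S. (2026). Robust estimation of graphical models with measurement error: False discovery control and sensitivity analysis. In *Uncertainty in Artificial Intelligence*, PMLR 337:4528–4542.

Poljak, S. and Rohn, J. (1993). Checking robust nonsingularity is NP-hard. *Mathematics of Control, Signals, and Systems*, 6:1–9.

Sajadi, M. (2026). Marginal independence and sensitivity-adjusted residual-covariance testing under additive measurement error. arXiv:2611.37736.

Zahin, A., Anguluri, R., Sankar, L., Kosut, O., and Dasarathy, G. (2022). Robust model selection of Gaussian graphical models. arXiv:2211.05690.

# Supplementary Material

## A PROOFS

A subscript $D$ denotes the diagonal part of a matrix. Since

$$\Theta-\delta_{\max}\Theta_D=(\Sigma-\delta_{\max}\Sigma_D)+(1-\delta_{\max})D,$$

any $\Omega$ close enough to $I$ forms a model with every $\delta\in\mathcal B$. We use this in several constructions.

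### A.1 PROOF OF LEMMA 1

*Proof.* Put $a=\alpha/(m\,c(m))$. Let $w_r=1/(r(r+1))$ for $r<m$, and let $w_m=1/m$. Then $\sum_{r\ge R}w_r=1/R$ and $\sum_rrw_r=c(m)$. When BY makes $R\ge1$ rejections, each rejected p-value is at most $Ra$. Hence, for any p-values $\pi_{uv}$,

$$\mathrm{FDR}\le\sum_{uv\notin E}\sum_{r=1}^mw_r\,\mathbb P(\pi_{uv}\le ra).\tag{3}$$

It follows that $\limsup_n\mathrm{FDR}\le\alpha$ whenever each non-edge has $\limsup_n\mathbb P(\pi_{uv}\le t)\le t$ for all $t\in(0,1)$.

Fix $d$. The derivative of $(S_d^{-1})_{uv}$ with respect to $\Theta$ in direction $\Delta$ is $-\operatorname{tr}(A\Delta)$, where $A$ is the population version of $\hat A$. The matrix $A$ is nonzero because every $d_j<1$. Thus $\operatorname{Var}(W^\top AW)=2\operatorname{tr}(A\Theta A\Theta)>0$. If $\rho_{uv}(d)=0$, the delta method gives $Z_{uv}(d)\to\mathcal N(0,1)$ in distribution. If also $d\in\Gamma$, minimizing over $\Gamma$ can only increase the p-value. This proves the first claim.

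Now let $uv\in F$. The ratio $Z_{uv}(d)/\sqrt{n-p+1}$ is continuous in $(\hat\Theta,d)$ and is nonzero on the compact set $\{\Theta\}\times\Gamma$. The p-value therefore tends to zero in probability. With probability tending to one, all of $F$ is reported, together with at most $|E|$ true edges. ∎

### A.2 PROOF OF LEMMA 2

*Proof.* Write $S_d=\Sigma+T$, where $T=\operatorname{diag}(t_j)$ and $t_j=(\delta_j-d_j)\Theta_{jj}$. Then $h_A=\det(I+\Omega_{AA}T_{AA})$. This is affine in each $d_j$ with $j\in A$ and does not depend on the other coordinates.

By continuity, it suffices to prove (1) when every $t_j\ne0$. Put $J=\Omega+T^{-1}$. Since $S_d=TJ\Sigma$,

$$S_d^{-1}=\Omega J^{-1}T^{-1}=T^{-1}-T^{-1}J^{-1}T^{-1}.$$

Expanding a cofactor by permutations gives the path identity of Jones and West (2005), which holds for any invertible symmetric matrix:

$$(J^{-1})_{uv}\det J=\sum_P(-1)^{|P^\circ|+1}J_P\det J_{V\setminus P,V\setminus P}.$$

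Here $J_P=\Omega_P$ and $\det J_{AA}=h_A/\prod_{j\in A}t_j$. Substitution gives

$$h_V(S_d^{-1})_{uv}=\sum_P\Omega_Ph_{V\setminus P}\prod_{j\in P^\circ}(-t_j),$$

which is (1). Each term is affine in each coordinate. If $d$ agrees with $\delta$ on a separator, every term has a zero factor. ∎

### A.3 PROOF OF THEOREM 1

*Proof.* In a block graph, each non-edge is separated by the empty set or by a single node $j$. By Lemma 2, $\rho_{uv}$ vanishes everywhere in the first case and at $\delta_j\mathbf 1$ in the second. Lemma 1 gives validity.

Otherwise, some non-edge $uv$ is joined by two internally disjoint paths $P_1,P_2$, with $r_1,r_2\ge1$ interior nodes. Let $\delta$ equal $0$ on $P_1^\circ$ and $\delta_{\max}$ elsewhere. Take $\Omega$ close to $I$, with nonzero off-diagonal entries exactly on these two paths. Choose their signs so that $\Omega_{P_1}>0$ and $(-1)^{r_2}\Omega_{P_2}>0$. By (1),

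$$f_{uv}(\eta\mathbf 1)=a_1(\eta)\,\eta^{r_1}+a_2(\eta)\,(\delta_{\max}-\eta)^{r_2}$$

with $a_1,a_2>0$. This is positive on $[0,\delta_{\max}]$. By compactness, it stays positive when the remaining edges of $G$ receive sufficiently small nonzero weights. Lemma 1 then gives $\liminf_n\mathrm{FDR}\ge1/(|E|+1)$ at every level, so the diagonal is not valid for $G$.

Part (b) is proved in Appendix B. ∎

### A.4 PROOF OF THEOREM 2

We first construct spurious edges that only one pattern of corrections can remove.

**Lemma 3.** *Let $C\subset V$ have size $k$ with $1\le k\le p-2$, and let $c\in\{0,\delta_{\max}\}^C$. There is a model with $\kappa(G)=k$ and $|E|\le kp$ in which $\lfloor(p-k)^2/4\rfloor$ non-edges satisfy $f_{uv}(d)\ge0$ on $\mathcal B$, with equality if and only if $d_C=c$.*

*Proof.* Let $G$ consist of all pairs that meet $C$. Each non-edge has exactly the nodes of $C$ as common neighbors and is separated by $C$, so $\kappa(G)=k$. Split $V\setminus C$ as evenly as possible into $V_1$ and $V_2$.

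Define a symmetric matrix $M$ supported on $E$. For $j\in C$ and $v\in V_2$, put $M_{jv}=1$ if $c_j=0$ and $M_{jv}=-1$ otherwise. Give every other edge weight $1$. Let $\Omega=I+\epsilon M$, and choose any $\delta\in\mathcal B$ with $\delta_C=c$.

As $\epsilon\to0$, we have $\Theta_{jj}\to1/(1-\delta_j)$ and $h_A(d)\to\prod_{j\in A}(1-d_j)/(1-\delta_j)$, uniformly on $\mathcal B$. These quantities therefore stay between positive constants.

Take $u\in V_1$ and $v\in V_2$. The paths with two edges contribute

$$\epsilon^2\sum_{j\in C}|d_j-c_j|\,\Theta_{jj}\,h_{V\setminus\{u,j,v\}}(d)$$

to (1). Every other path has at least three edges and an interior node in $C$. Together these paths contribute $O(\epsilon^3\|d_C-c\|_1)$, uniformly on $\mathcal B$. For small $\epsilon>0$, the function $f_{uv}$ thus lies between two positive multiples of $\|d_C-c\|_1$. ∎

*Proof of Theorem 2(a).* If all projections are onto, then for each non-edge some $d\in\Gamma$ agrees with $\delta$ on a separator. Lemmas 1 and 2 give validity. If the projection onto $C$ is not onto, then by convexity it omits some $c\in\{0,\delta_{\max}\}^C$. Lemmas 1 and 3 give the stated lower bound. ∎

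*Proof of Theorem 2(b).* Rescale the box to $[-1,1]^p$. Replacing $\Gamma$ by $(\Gamma-\Gamma)/2$ preserves its dimension $r$ and the projection property, and makes it symmetric. Identify its span with $\mathbb R^r$, and write the $j$th coordinate as $x\mapsto a_j^\top x$. The vectors $a_j$ span $\mathbb R^r$ and satisfy the following condition.

$(\ast)$ For every $C$ with $|C|\le k$ and all signs $\sigma_j$, there is an $x$ with $a_j^\top x=\sigma_j$ for $j\in C$ and $|a_j^\top x|\le1$ for all $j$.

Conversely, vectors satisfying $(\ast)$ give the valid set $\{(a_j^\top x)_j:x\in\mathbb R^r\}\cap[-1,1]^p$, which has dimension at most $r$.

For $k=1$, the diagonal works and a single point does not.

For $k=2$, condition $(\ast)$ implies that the $2p$ points $\pm a_j$ are distinct and that any two lie on distinct parallel supporting hyperplanes of their convex hull. Danzer and Grünbaum (1962) show that such a set in $\mathbb R^r$ has at most $2^r$ points. Conversely, if $p\le2^{r-1}$, take distinct $a_j\in\{\pm1\}^r$ with first coordinate $1$. Then $x=\pm e_1$ gives equal signs. Taking $x=\pm e_i$, at a coordinate where the two vectors differ, gives opposite signs.

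For the general upper bound, we use Theorem 1.1 of Linial and Novik (2006). There is an absolute $C_1>0$ such that, if $r<p$ and $k\le C_1r/(1+\log(p/r))$, some $r$-dimensional polytope with $2p$ vertices $\pm a_j$ has every $k$ pairwise non-antipodal vertices on a common proper face. A supporting hyperplane of that face gives $(\ast)$. The inequality holds for $r=\lceil\max\{1,C_1^{-1}\}\,k\log(ep/k)\rceil$. If this number is at least $p$, use the whole box.

For the general lower bound, we adapt their volume argument. Give $\mathbb R^r$ the norm whose unit ball is the convex hull of the $\pm a_j$. By $(\ast)$, a signed sum of $i\le k$ distinct vectors $a_j$ has norm $i$. Put $s=\lfloor k/2\rfloor$ and $b=\lfloor p/s\rfloor$, and form $s$ disjoint groups of $b$ indices.

Consider the $b^s$ ways to select one index from each group. At most $2^sb^{s/2}$ selections differ from a given one in at most $s/2$ groups. A greedy choice therefore yields at least $(b/4)^{s/2}$ selections that pairwise differ in more than $s/2$ groups. The corresponding sums of the $a_j$ have norm $s$ and pairwise distances greater than $s$. Balls of radius $s/2$ around them are disjoint and lie in a ball of radius $3s/2$. Hence $(b/4)^{s/2}\le3^r$. Since $s\ge k/3$, $b\ge p/k$, and the projection property gives $r\ge k$, the lower bound follows. ∎

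### A.5 PROOF OF THEOREM 3

*Proof.* Let $C$ be a separator of size $\kappa_{uv}$. Fix any corner values $z$ for the coordinates outside $C$. By Lemma 2, $f_{uv}(\delta_C,z)=0$. Since $f_{uv}$ is affine in each coordinate,

$$0=\sum_{s\in\{0,1\}^C}f_{uv}(\delta_{\max}s,\,z)\prod_{j\in C}\Big(\frac{\delta_j}{\delta_{\max}}\Big)^{s_j}\Big(1-\frac{\delta_j}{\delta_{\max}}\Big)^{1-s_j}.$$

The weights are nonnegative and sum to one. Among these $2^{|C|}$ corners, at least one thus has $f_{uv}\le0$ and at least one has $f_{uv}\ge0$. Whatever the sign of $f_{uv}(0)$, one of them exposes $uv$. This holds for every $z$, which proves the first claim.

For the converse, fix $C$ of size $k$ and apply Lemma 3 with $c\ne0$. The non-edges it provides have $f_{uv}(0)>0$ and are exposed exactly when $d_C=c$. This happens at a fraction $2^{-k}$ of the corners. The $2^k-1$ events $\{d_C=c\}$ with $c\ne0$ are disjoint, so under any distribution one of them has probability at most $1/(2^k-1)$. ∎

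### A.6 PROOFS OF THEOREM 4 AND COROLLARY 1

*Proof of Theorem 4.* Each profile needs one matrix inversion. Since $\hat A$ is a diagonal matrix plus a matrix of rank at most two, each of the $m$ variances then takes $O(p^2)$ operations.

(a) By Theorem 3, the sum in (2) bounds the probability that some non-edge is exposed by no sampled corner. When $\kappa(G)\le k$, the sum is at most $m\exp(-2^{-k}N)\le\gamma$.

Condition on a list that exposes every non-edge, and fix a non-edge $uv$. If $\rho_{uv}(d^{(i)})=0$ for some $i\ge0$, then $Z^\star_{uv}\le|Z_{uv}(d^{(i)})|$, and $Z_{uv}(d^{(i)})$ is asymptotically standard normal. Otherwise $\rho_{uv}$ takes both strict signs on the list, so $Z^\star_{uv}=0$ with probability tending to one. In both cases, (3) applies and gives conditional limiting FDR at most $\alpha$. Averaging over the finitely many lists proves (2).

(b) If $\hat S_{\delta_{\max}\mathbf 1}$ is not positive definite, both outputs are empty. Otherwise $Z_{uv}$ is continuous on $\mathcal B$. If its sampled values do not share a sign, it has a zero in $\mathcal B$. Thus $Z^\star_{uv}\ge\min_{\mathcal B}|Z_{uv}|$ in all cases. Decreasing p-values can only enlarge the BY rejection set.

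(c) Fix a pair. Its set of exposing corners is determined by the signs of the $(u,v)$ cofactor of $S_d$ at the $2^p$ corners, which include $0$. These cofactors are polynomials of degree at most $p$ in the $\nu=p(p+1)/2$ entries of $\Theta$.

For $t\ge\nu\ge2$, a family of $t$ real polynomials of degree at most $p$ in $\nu$ variables has at most $(50pt/\nu)^\nu$ sign patterns in $\{-,0,+\}^t$ (Matoušek, 2002, Theorem 6.2.1). Over all pairs and models, there are therefore only $\exp(O(p^3))$ exposing sets. By a union bound, with positive probability $O(2^kp^3)$ random corners meet every such set that contains a fraction at least $2^{-k}$ of the corners. Any list with this property works, by Theorem 3 and the proof of (a). ∎

*Proof of Corollary 1.* The first claim holds because the segments lie in $\mathcal B$. The second is immediate if $\delta=0$. Otherwise, apply Theorem 3 with $\|\delta\|_\infty$ in place of $\delta_{\max}$. The rescaled profiles $\|\delta\|_\infty d^{(i)}/\delta_{\max}$ are uniform corners of the smaller box. With probability at least $1-\gamma$, they expose every non-edge. Continuity then gives $\eta_{uv}\le\|\delta\|_\infty$ for every non-edge. ∎

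### A.7 PROOF OF THEOREM 5

*Proof.* Both conclusions are trivial when $\tau\ge1$. We may therefore restrict attention to $\tau<1$, which forces $\epsilon=(\sqrt p+\sqrt{2\log(2/\alpha)})/\sqrt n<1/4$.

For $n\ge p$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence, with probability at least $1-\alpha$,

$$(1-\epsilon)^2\Theta\preceq\hat\Theta\preceq(1+\epsilon)^2\Theta.$$

On this event, $\pm(\Theta-\hat\Theta)\preceq4\epsilon\hat\Theta$. Using $\hat\Theta_D\preceq\hat\Theta/\hat\lambda$, we obtain for all $d\in\mathcal B$

$$\pm(S_d-\hat S_d)\preceq4\epsilon(1+\delta_{\max}/\hat\lambda)\hat\Theta,\qquad \hat S_d\succeq(1-\delta_{\max}/\hat\lambda)\hat\Theta.$$

Thus $(1-\tau)\hat S_d\preceq S_d\preceq(1+\tau)\hat S_d$.

Let $H,H'$ be $S_d^{-1}$ and $\hat S_d^{-1}$ in either order, with partial correlations $r,r'$ for the pair $uv$. Put $a_\pm=e_u/\sqrt{H_{uu}}\pm e_v/\sqrt{H_{vv}}$. By direct calculation and the inequality between arithmetic and geometric means,

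$$\frac{a_-^\top Ha_-}{a_+^\top Ha_+}=\frac{1+r}{1-r},\qquad\frac{a_-^\top H'a_-}{a_+^\top H'a_+}=\frac{1+\theta r'}{1-\theta r'}$$

for some $\theta\in(0,1]$. These ratios differ by a factor of at most $(1+\tau)/(1-\tau)$. Therefore

$$|\operatorname{artanh}r-\operatorname{artanh}(\theta r')|\le\operatorname{artanh}\tau.$$

Taking $r=\hat\rho_{uv}(d)$ shows that $\hat\rho_{uv}(d)>\tau$ implies $\rho_{uv}(d)>0$. Taking $r=\rho_{uv}(d)$ and using $\tanh(2\operatorname{artanh}\tau)\le2\tau$ shows that $\rho_{uv}(d)>2\tau$ implies $\hat\rho_{uv}(d)>\tau$. Both implications also hold with signs reversed.

By the first implication, no exposed pair is reported. All non-edges are exposed with probability at least $1-\gamma$. A pair with $\min_{\mathcal B}|\rho_{uv}|>2\tau$ has constant sign on $\mathcal B$, so it is reported by the second implication. ∎

### A.8 PROOF OF THEOREM 6

Both reductions encode a layered network in a covariance matrix. Give each node a level $\ell(j)\in\{0,\dots,L\}$, where $L\ge1$. Let $M$ be symmetric, with $M_{ij}=0$ when $\ell(i)=\ell(j)$ and with $|M_{ij}|\le\mu$ for some $\mu\ge1$. For $u$ at level $0$ and $v$ at level $L$, define

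$$g_{uv}(x)=\sum_PM_P\prod_{j\in P^\circ}x_j,$$

where the sum is over paths from $u$ to $v$ with strictly increasing levels. Put $\beta=2/(1-\delta_{\max})$ and $K=2\beta^2p\mu$.

**Lemma 4.** *Let $0<\epsilon\le1/K$, $Q_{ij}=\epsilon^{|\ell(i)-\ell(j)|}M_{ij}$, and $\Theta=(I+Q)^{-1}$. For $d\in\mathcal B$, put $x_j=d_j/(1-d_j)$. Then $S_d\succeq I/\beta$, and*

$$(S_d^{-1})_{uv}=\lambda\,\epsilon^L\{g_{uv}(x)+\xi\}$$

*for some $\lambda\ge1$ and $|\xi|\le\epsilon K^{L+1}$.*

*Proof.* Let $\zeta=p\mu\epsilon$, so that $\zeta\le(1-\delta_{\max})^2/8$. In operator norm, $\|Q\|\le\zeta$ and $\|\Theta-I\|\le2\zeta$. Thus $S_d\succeq(1-\delta_{\max}-4\zeta)I\succeq I/\beta$.

Let $\Delta=\operatorname{diag}(d_j\Theta_{jj})$, $\Lambda=(I-\Delta)^{-1}$, and $Y=\Delta\Lambda=\operatorname{diag}(y_j)$. Since $|\Delta_{jj}-d_j|\le2\zeta$, we have

$$1\le\Lambda_{jj}\le\beta,\qquad x_j,y_j\in[0,\beta],\qquad|x_j-y_j|\le2\zeta\beta^2=K\epsilon.$$

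The identities $I-(I+Q)\Delta=(I-QY)\Lambda^{-1}$ and $I+Q=(I-QY)+Q\Lambda$ give

$$S_d^{-1}=\Lambda+\Lambda\sum_{i\ge0}(QY)^iQ\,\Lambda.$$

The series converges because $\|QY\|\le\zeta\beta<1$. Take $\lambda=\Lambda_{uu}\Lambda_{vv}$.

The $(u,v)$ entry of the series is a sum over walks. Each walk contributes its edge weights in $M$, its interior weights $y_j$, and a factor $\epsilon^t$, where $t$ is the sum of its absolute level changes. A contributing walk has at most $t$ steps. Also $t\ge L$, with equality exactly for increasing paths.

Put $q=p\mu\beta\le K/4$. Without the powers of $\epsilon$, the walks with at most $t$ steps have total absolute weight at most $\sum_{i=1}^tp^{i-1}\mu^i\beta^{i-1}\le q^t$. The walks with $t>L$ therefore contribute at most $2(\epsilon q)^{L+1}$ in absolute value. The others contribute $\epsilon^Lg_{uv}(y)$, and the same count gives $|g_{uv}(y)-g_{uv}(x)|\le LK\epsilon q^L$. Finally, $2q^{L+1}+LKq^L\le K^{L+1}$. ∎

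*Proof of Theorem 6(a).* We reduce from 3-SAT, using a variant of the forbidden-pairs construction of Gabow et al. (1976). The levels, in order, are:

1. the node $u$;
2. one level per variable, with one node for each truth value;
3. a single middle node;
4. one level per clause, with one node for each literal;
5. the node $v$, at level $L$.

Join all nodes on consecutive levels with weight $1$. Join each truth-value node to every literal node that it falsifies, by a *chord* of weight $-\mu$, where $\mu=(3\beta)^L$. Put $\eta=2^{-p}\delta_{\max}$, $w=\eta^{L-1}/2$, and $M_{uv}=-w$. Apply Lemma 4 with $\epsilon=w/(2K^{L+1})$, so that $|\xi|\le w/2$. All numbers have polynomial bit length.

Every chord jumps over the middle level. An increasing path is thus the edge $uv$, a *full* path through all levels, or a path with exactly one chord. Note that $g_{uv}(0)=-w$.

Suppose the formula is satisfiable. A satisfying assignment and one true literal per clause give a full path that does not contain both ends of any chord. Let $d$ equal $\eta$ on its interior and $0$ elsewhere. Then $g_{uv}(x)\ge\eta^{L-1}-w=w$. Hence $\rho_{uv}$ changes sign between $0$ and $d$, and $\eta^\star_{uv}\le\eta$.

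Suppose the formula is unsatisfiable. Every full path then contains both ends of a chord. Taking that chord gives a shorter path, whose monomial in $x$ is at least $\beta^{-L}$ times the monomial of the full path. There are at most $3^L$ full paths. By the choice of $\mu$, the chord paths outweigh them, so $g_{uv}(x)\le-w$ for every $d\in\mathcal B$. Thus $\eta^\star_{uv}=\infty$. ∎

*Proof of Theorem 6(b).* Under the hypothesis, no bounded-error algorithm decides in time $2^{o(r)}$ whether a graph $H$ on $r$ vertices has an independent set of a given size $s$, where $1\le s\le r$ (Impagliazzo et al., 2001).

Use $L=3$. Levels $0$ and $3$ have $9r$ nodes each. Levels $1$ and $2$ contain copies $j$ and $j'$, respectively, of each vertex of $H$. Thus $p=20r$. Join levels $0$ and $1$ completely with weight $1$, and do the same for levels $2$ and $3$. Put $M_{jj'}=1$, and put $M_{ij'}=-1$ whenever $i$ and $j$ are adjacent in $H$. With $\bar x=\delta_{\max}/(1-\delta_{\max})$, put $M_{uv}=-(s-\tfrac12)\bar x^2$ for every $u$ at level $0$ and $v$ at level $3$. Call these $81r^2$ pairs the *targets*. For each target,

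$$g_{uv}(x)=\sum_jx_jx_{j'}-\sum_{(i,j):\,ij\in E(H)}x_ix_{j'}-(s-\tfrac12)\bar x^2.$$

Apply Lemma 4 with $\mu=r\beta^2$ and $\epsilon=\bar x^2/(4K^4)$, so that $|\xi|\le\bar x^2/4$. Run the supposed procedure on $\Theta$ with $k=p$.

Suppose $H$ has no independent set of size $s$. The function $g_{uv}$ is affine in each coordinate, so it attains its maximum at a corner of $[0,\bar x]^p$. At a corner, let $J$ be the set of vertices with both copies equal to $\bar x$, and let $e(J)$ count the edges inside $J$. Deleting one endpoint of each such edge leaves an independent set, so $|J|-e(J)\le s-1$. Hence $g_{uv}\le-\bar x^2/2$ everywhere. Since $S_d\succeq I/\beta$ and $K=O(p^2)$, every target has

$$\min_{d\in\mathcal B}|\rho_{uv}(d)|\ge\frac{\epsilon^3\bar x^2}{4\beta}\ge p^{-25}$$

for large $r$. The matrix $\Theta$ arises from a model with $\delta=0$. The procedure therefore reports all targets with probability at least $2/3$.

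Suppose $H$ has an independent set of size $s$. Let $d$ equal $\delta_{\max}$ on both copies of that set and $0$ elsewhere. Then $g_{uv}(x)=\bar x^2/2$, while $g_{uv}(0)\le-\bar x^2/2$. By symmetry within levels $0$ and $3$, all targets have the same partial correlation along the segment from $0$ to $d$. They therefore vanish together at some profile $\delta$ on that segment.

The pair $(S_\delta^{-1},\delta)$ is a model with observed covariance $\Theta$ in which every target is a non-edge. Reporting all targets gives a false discovery proportion of at least $81r^2/\binom{20r}{2}>2/5$. Since the FDR is at most $1/5$, this happens with probability at most $1/2$.

A constant number of repetitions distinguishes the two cases in time $2^{o(r)}$, which is a contradiction. ∎

## B EXAMPLE FOR THEOREM 1(b)

Let $p=2q+2$, and split $\{3,\dots,p\}$ into sets $V_1,V_2$ of size $q$. For $u\in V_1$ and $v\in V_2$, put

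$$M_{1u}=M_{2u}=M_{1v}=1,\qquad M_{2v}=-1.$$

Extend $M$ symmetrically and set all other entries to zero. Let $\Omega=I+\epsilon M$, with $\epsilon>0$ small enough that every $\delta\in\mathcal B$ gives a model. The graph has $4q$ edges. Rows 1 and 2 of $M$ are orthogonal and have equal length, so a Schur complement gives $\Sigma_{11}=\Sigma_{22}=(1-2q\epsilon^2)^{-1}$.

Fix $u\in V_1$ and $v\in V_2$. Let $A=V\setminus\{1,2,u,v\}$ and $t_j=(\delta_j-d_j)\Theta_{jj}$. For $w\in A$, the paths $u,1,w,2,v$ and $u,2,w,1,v$ have the same nodes and opposite weights, so they cancel in (1). Only the two paths of length two remain, giving

$$f_{uv}=\epsilon^2\big(t_2\,h_{A\cup\{1\}}-t_1\,h_{A\cup\{2\}}\big).$$

The principal submatrices of $\Omega$ on $A\cup\{1\}$ and $A\cup\{2\}$ agree up to conjugation by a diagonal sign matrix. Hence $h_{A\cup\{j\}}=h_A+bt_j$ for $j=1,2$, with the same coefficient $b$. It follows that $f_{uv}=\epsilon^2h_A\,(t_2-t_1)$.

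On the diagonal, $t_j=(1-\eta)\Theta_{jj}-\Sigma_{jj}$, and $\Theta_{jj}=\Sigma_{jj}/(1-\delta_j)$. Therefore

$$f_{uv}(\eta\mathbf 1)=\epsilon^2\,h_A(\eta\mathbf 1)\,(1-\eta)\,\Sigma_{11}\Big(\frac1{1-\delta_2}-\frac1{1-\delta_1}\Big).$$

If $\delta_1\ne\delta_2$, this has no zero in $[0,\delta_{\max}]$. The argument applies to all $q^2$ non-edges between $V_1$ and $V_2$. Lemma 1 now gives

$$\liminf_{n\to\infty}\mathrm{FDR}\ge\frac{q^2}{q^2+4q}=\frac{p-2}{p+6}.\qquad∎$$
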